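# Which RNN lie in the signature RKHS? A complex-input criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time recurrent neural network (RNN) with small weights belongs to the reproducing kernel Hilbert space (RKHS) of a signature kernel. We determine where this embedding stops. Drive the network with a complex input and a complex clock, and let $\rho_0$ be the least path length needed to reach a singularity. For a generic readout, the signature coefficients of the network have exponential growth rate exactly $1/\rho_0$. Membership of the final output in the RKHS is governed by a second length $\rho_1\ge\rho_0$, for which the clock must end at the true horizon. The network is in the space if $\rho_1>1$, and generically outside it if $\rho_1<1$. A network can therefore lie in the RKHS although its Taylor coefficients grow exponentially. The sufficient conditions cover GRU and LSTM, and give a sharp, dimension-free weight threshold for bias-free tanh networks.

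## 1 Introduction

Kernel descriptions of neural networks reduce questions about generalization and stability to the size of one Hilbert norm. For RNN, such a description was given by Fermanian et al. (2021). They write the continuous-time network as a controlled differential equation (CDE), expand its solution on the signature of the input, and show that the coefficients are square summable when the weights are small.

Their condition is severe: for the hyperbolic tangent it reads $\|W\|_F<(1-L)/(128d)$, where $W$ is the weight matrix, $d$ the input dimension, and $L$ a bound on the input length. Their experiments show convergence well beyond this value. This raises the question of which networks actually belong to their space. We show that the answer depends on how the network responds to inputs it never receives, namely complex ones.

**Contributions.** We prove a Cauchy–Hadamard formula for the Euclidean norms of the signature coefficients, in which the radius is the length of the shortest complex control leading to a singularity (Theorem 1). We then show that, at a fixed horizon, membership in the RKHS obeys a different criterion (Theorem 2). Both criteria are exact for generic feedforward RNN, apart from the critical value. Their sufficient halves also apply to GRU and LSTM, a case left open by Fermanian et al. Finally, we derive an explicit weight threshold, with a norm bound independent of the width and of $d$ (Theorem 3).

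**Related works.** The signature expansion of a CDE is the Chen–Fliess series of control theory. Convergence results (Sussmann, 1983; Thitsa and Gray, 2012; Beauchard et al., 2023) and their uses in learning theory (Fermanian et al., 2021; Hanson and Raginsky, 2024) rest on bounds of the form $C^kk!$ for each iterated derivative of order $k$. Summing over words then costs a factor exponential in $k$, so these bounds do not locate the threshold of a given network. The closest exact result we know is the Taylor isometry of Driver et al. (2009). It concerns entire functions on complex Lie groups, with different weights and no singularities.

Weighted signature kernels are studied by Cass et al. (2021). For other weights, Bayer and Kellermann (2026) obtain learning rates assuming that the target lies in the RKHS, and note that its coefficients are not unique at a fixed horizon. To our knowledge, the effect of this non-uniqueness on membership has not been determined. Our proofs use Volterra series (Lesiak and Krener, 1978), a sharpened form of Nagumo's lemma (see Walter, 1985), and the extension theorem of Ohsawa and Takegoshi (1987).

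**Mathematical context.** Fix $L\in(0,1)$ and put $\tau=(1-L)/2$. Let $\mathscr X$ be the set of continuous paths $X:[0,1]\to\mathbb R^d$ with $X_0=0$ and length $\|X\|_{TV}\le L$. Write $\bar X_t=(\tau t,X_t)$. Its first coordinate, indexed by $0$, is the *clock*. Norms are Euclidean unless stated otherwise.

For a word $w=w_1\cdots w_k$ on $\{0,\dots,d\}$ and a real or complex path $Z$, the normalized signature is
$$S^w_{[0,t]}(Z)=k!\int_{0<t_1<\dots<t_k<t}dZ^{w_1}_{t_1}\cdots dZ^{w_k}_{t_k},\qquad S=S_{[0,1]}.$$
Its level $k$ has norm at most $\|Z\|_{TV}^k$. Let $\mathscr T$ be the space of square-summable real families $\beta=(\beta^w)$, with levels $\beta_k$, and write $\langle\beta,S\rangle=\sum_w\beta^wS^w$. The RKHS of Fermanian et al. is
$$\mathscr H=\{\xi_\beta:X\mapsto\langle\beta,S(\bar X)\rangle\mid\beta\in\mathscr T\},\qquad \|\xi\|_{\mathscr H}=\min\{\|\beta\|:\xi_\beta=\xi\}.$$
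The minimum is needed because the coordinates of $S(\bar X)$ are linearly dependent. For instance, $S^{0}(\bar X)=\tau S^{\emptyset}(\bar X)$.

**Recurrent neural networks.** We study
$$dH_t=f(H_t,X_t)\,dt,\qquad H_0=0\in\mathbb R^e,\qquad \Psi(X)=\psi(H_1),\tag{1}$$
where the readout $\psi$ is a linear form. For Lipschitz $f$, the residual RNN with $T$ steps is within $\mathscr O(1/T)$ of (1) (Fermanian et al., 2021, Proposition 1). We assume throughout:

$(A)$ The function $f$ extends holomorphically to an open set $\Omega_f\subset\mathbb C^{e+d}$ containing $\mathbb R^{e+d}$, and (1) has a solution on $[0,1]$ for every $X\in\mathscr X$.

A *feedforward RNN* has $f(h,x)=\sigma(Uh+Vx+b)$, with $\sigma$ the logistic function or $\tanh$, and $W=(U\ V)$. These networks satisfy $(A)$, as do continuous-time GRU and LSTM. In all these cases, $\Omega_f$ is the set where no activation is evaluated at a pole.

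**Overview.** Section 2 establishes the two criteria, and Section 3 turns them into conditions on the weights. Section 4 works out two examples, and Section 5 discusses the results. Proofs are in the appendices.

## 2 Characterizing the RNN in the RKHS

**Roadmap.** We define the two radii and give them a dual description (Proposition 1). The dual objects control the Taylor coefficients (Proposition 2), which yields Theorem 1. They also control the Volterra kernels (Proposition 3), which yields Theorem 2.

### 2.1 From real to complex inputs

Consider the state $z=(h,x,\theta)\in\Omega=\Omega_f\times\mathbb C\subset\mathbb C^{\bar e}$, where $\bar e=e+d+1$ and $\theta$ is the clock time remaining. With $(\mathbf e_i)$ the canonical basis of $\mathbb R^d$, put
$$F^0(z)=(f(h,x)/\tau,\,0,\,-1),\qquad F^i(z)=(0,\mathbf e_i,0)\quad(1\le i\le d).$$
Let $\mathbf F$ be the matrix with these columns. Then (1) is the case $Z=\bar X$ of
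$$dz_t=\mathbf F(z_t)\,dZ_t,\qquad z_0=(0,0,\tau).\tag{2}$$

**Definition 1.** A *control* is a continuous path $Z:[0,1]\to\mathbb C^{d+1}$ of finite length with $Z_0=0$. It is *regular* if (2) has a solution in $\Omega$ on $[0,1]$, and *singular* otherwise. The *free radius* and the *pinned radius* are
$$\rho_0=\inf\{\|Z\|_{TV}: Z\text{ singular}\},\qquad \rho_1=\inf\{\|Z\|_{TV}: Z\text{ singular},\ Z^0_1=\tau\}.$$

A singular control remains singular when a segment is appended to it. Hence, for $\iota\in\{0,1\}$, $\rho_\iota$ is the infimum over singular controls of the *cost*
$$c_\iota(Z)=\|Z\|_{TV}+\iota\,|\tau-Z^0_1|.$$
In particular, $\rho_0\le\rho_1\le2\rho_0+\tau$. Any singular control gives upper bounds on the radii. Lower bounds come from the following objects.

**Definition 2.** Let $\phi:\mathbb C^{\bar e}\to\mathbb R$ have a $\Lambda$-Lipschitz gradient. Define $p=(p_0,\dots,p_d)$ on $\Omega$ by $d\phi(z)[\zeta F^i(z)]=\operatorname{Re}(\zeta p_i(z))$ for $\zeta\in\mathbb C$. We call $\phi$ a *certificate of type $\iota$* if $D=\{\phi>\iota|\theta|\}$ contains $z_0$, has compact closure in $\Omega$, and $\sup_D\|p\|<1$. We then set
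$$\gamma=8\sup_D\big(1+\Lambda\phi\,\|\mathbf F\|_F^2\big)^{1/2}.$$

The next result adapts the classical duality between control distances and subsolutions of the eikonal equation.

**Proposition 1.** *For $\iota\in\{0,1\}$, $\rho_\iota$ is the supremum of $\phi(z_0)$ over certificates of type $\iota$.*

### 2.2 The Taylor coefficients

For holomorphic $G:\Omega\to\mathbb C^m$, let $F^iG$ be the derivative of $G$ along $F^i$, and set
$$\alpha^w(G)=\frac1{k!}\,F^{w_1}\cdots F^{w_k}G(z_0).$$
We write simply $\alpha$ when $G=\psi(h)$. This is the coefficient constructed by Fermanian et al.

**Proposition 2.** *Let $\phi$ be a certificate of type $0$, $r=\phi(z_0)$, and $M=\sup_D\|G\|(\phi/r)^9$. Then*
$$\|\alpha_k(G)\|\le M\binom{k+8}{8}\exp(2\gamma\sqrt k)\,r^{-k}.$$

The number of words does not appear in this bound. To leading order, a derivative along $F^i$ costs a factor proportional to $|p_i|$, and the squares of these factors sum to less than one. The resulting rate cannot be improved.

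**Theorem 1.** *For every holomorphic $G$,*
$$\limsup_{k\to\infty}\|\alpha_k(G)\|^{1/k}\le1/\rho_0.$$
*For a feedforward RNN, equality holds with $G=\psi(h)$ for all $\psi$ outside a proper linear subspace. Moreover, a coefficient $\beta\in\mathscr T$ satisfying*
$$\psi(H_t)=\langle\beta,S_{[0,t]}(\bar X)\rangle\quad\text{for all }t\in[0,1],\ X\in\mathscr X\tag{3}$$
*must equal $\alpha$. It exists if $\rho_0>1$. For the networks and readouts above, it does not exist if $\rho_0<1$.*

Identity (3) is the one needed for sequence-to-sequence learning.

### 2.3 From the Volterra series to the signature kernel

In classification, only the output at $t=1$ has to be represented, and $\alpha$ is one candidate among many. To find a better one, we expand around the trajectory of the zero input.

Let $\Phi_u$ be the flow of $F^0$ along the segment $[0,u]\subset\mathbb C$, and put $Q_uG=G\circ\Phi_u$. For $G=\psi(h)$, $w\in\{1,\dots,d\}^k$, and $u\in\mathbb C^{k+1}$, the Volterra kernels are
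$$g_w(z;u)=\big(Q_{u_0}F^{w_1}Q_{u_1}\cdots F^{w_k}Q_{u_k}G\big)(z),\qquad g_k=(g_w)_{|w|=k}.$$
They are holomorphic on the open set where $\Phi_{u_k}\circ\dots\circ\Phi_{u_0}(z)$ is defined. The output $\Psi$ involves only their values at $z_0$ on the hyperplane $\sum_ju_j=\tau$. We measure them with the weight
$$\omega_k(u;\ell)=(2/\pi)^{k+1}\operatorname{vol}\Big\{t\in\mathbb R_+^{k+1}:\sum_j|u_j|\cosh t_j<\ell\Big\},$$
which vanishes unless $\|u\|_1<\ell$. For $z=(h,x,\theta)$, define
$$I_k(z,\ell)=\int_{\mathbb C^k}\|g_k(z;u)\|^2\,\omega_k(u;\ell)\,du_0\cdots du_{k-1},\qquad u_k=\theta-\sum_{j<k}u_j.$$

**Proposition 3.** *If $\tau<r<\rho_1$, then $g_k(z_0;\cdot)$ is holomorphic on $\{\sum_ju_j=\tau,\ \|u\|_1<r\}$, and $\sum_{k\ge1}I_k(z_0,r)<\infty$.*

**Combining the estimates.** The weight has two useful properties. Its moments match the norm of $\mathscr T$, and $-\log\omega_k$ is plurisubharmonic. The second property lets us extend each kernel from the hyperplane to the whole $\ell^1$ ball, at a cost independent of $k$. By the first, the Taylor coefficients of these extensions form an element of $\mathscr T$.

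**Theorem 2.** *(i) If $\rho_1>1$, then $\Psi\in\mathscr H$ for every readout $\psi$.*

*(ii) Consider a feedforward RNN in which no row of $V$ is zero. If $\rho_1<1$, then $\Psi\notin\mathscr H$ for all $\psi$ outside a proper linear subspace.*

Some condition on $V$ is needed in (ii), since $\Psi$ is constant when $V=0$.

## 3 Generalization and regularization

### 3.1 A sharp condition on the weights

For $a,c\ge0$ and $v>0$, let
$$R(a,v,c)=\int_0^{\pi/2}\frac{ds}{\sqrt{v^2+(c+a\tan s)^2}}.$$
The substitution $t=\sin s$ gives $R(a,v,0)=\arccos(a/v)/\sqrt{v^2-a^2}$ for $a<v$. The value is $1/v$ for $a=v$, and $\operatorname{arcosh}(a/v)/\sqrt{a^2-v^2}$ for $a>v$.

**Theorem 3.** *Consider a feedforward tanh RNN with $\|U\|_{\rm op}\le\tau a$, $\|V\|_{\rm op}\le v$, and $\|U\tanh b\|\le\tau c$.*

*(i) One has $\rho_0\ge R(a,v,c)$. For $c=0$, equality holds for a single neuron with $b=0$, $|U|=\tau a$, and $\|V\|=v$.*

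*(ii) Suppose that $R(a,v,c)>1$ and that $\|V\|_F$, $\|\psi\|$, and $|\psi(\tanh b)|$ are at most $K$. Then $\|\Psi\|_{\mathscr H}\le\|\alpha\|\le B$, where $B$ depends only on $a,v,c,K,L$.*

Thus every bias-free tanh network satisfies (3) as soon as
$$\max(\|U\|_{\rm op},\|V\|_{\rm op})<\frac{\tau\operatorname{arcosh}(1/\tau)}{\sqrt{1-\tau^2}},$$
and by Theorem 1 no larger constant works. For $L=1/2$, this threshold is about $0.53$. The earlier one is about $0.004/d$, in Frobenius norm.

Since $\|S(\bar X)\|\le1/\tau$, the class in (ii) has Rademacher complexity at most $B/(\tau\sqrt n)$ on $n$ samples (Bartlett and Mendelson, 2002). This holds for all widths and input dimensions.

### 3.2 What the penalty measures

Fermanian et al. regularize training with $P_N=\sum_{k\le N}\|\alpha_k\|^2$, a truncation meant to approximate $\|\Psi\|_{\mathscr H}^2$. For a feedforward RNN with no zero row in $V$ and a generic readout, our results give three regimes.

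| Regime | $P_N$ as $N\to\infty$ | $\Psi\in\mathscr H$ |
|---|---|---|
| $\rho_0>1$ | converges | yes |
| $\rho_0<1<\rho_1$ | diverges | yes |
| $\rho_1<1$ | diverges | no |

In the last two regimes, $\limsup_N P_N^{1/(2N)}=1/\rho_0$. At high order, the penalty therefore measures how close the network is to a complex singularity, whether or not its RKHS norm is finite.

## 4 Illustrations

**Growing coefficients inside the RKHS.** Take $e=d=1$, $U=b=0$, and $V=v>0$, so that $\Psi(X)=\int_0^1\tanh(vX_t)\,dt$. A control is singular exactly when $vZ^1$ meets a pole of $\tanh$. Straight segments are optimal, so
$$\rho_0=\frac{\pi}{2v},\qquad\rho_1=\sqrt{\tau^2+\frac{\pi^2}{4v^2}}.$$
The coefficient $\alpha$ leaves $\mathscr T$ when $v$ crosses $\pi/2$. The function $\Psi$ leaves $\mathscr H$ only when $v$ crosses $\pi/(2\sqrt{1-\tau^2})$.

**Small weights outside the RKHS.** Take the logistic activation, $b=0$, and any $V$ with nonzero rows and $\|V\|_F\le\varepsilon$. Let the first row of $U$ be $\varepsilon(0,1,\dots,1)/\sqrt{e-1}$ and the other rows be zero. If only the clock moves, the first preactivation equals $\varepsilon\sqrt{e-1}\,Z^0/(2\tau)$. The logistic function has a pole at $i\pi$, so
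$$\rho_1\le\tau+\frac{4\pi\tau}{\varepsilon\sqrt{e-1}}.$$
This is less than $1$ for large $e$. Hence no width-independent bound on $\|W\|_F$ places all logistic networks in $\mathscr H$. In particular, the constants in Example 4 of Fermanian et al. must depend on the width, because the vector of activations has norm of order $\sqrt e$.

## 5 Discussion and conclusion

**Other models.** The proofs of Propositions 1–3 use only that the fields are holomorphic and that $\theta$ counts down the clock. The sufficient conditions $\rho_0>1$ and $\rho_1>1$ therefore hold for any analytic CDE.

**Cases left open.** The criteria do not decide the critical values $\rho_0=1$ and $\rho_1=1$. The converse statements are proved for feedforward RNN only. The norm bound behind Theorem 2(i) is not claimed to be dimension-free.

**Conclusion.** Two shortest-path problems over complex controls determine when a recurrent network lies in the signature RKHS. The free problem governs its Taylor coefficients and its output sequence. The pinned problem governs its final prediction.

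## References

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *J. Mach. Learn. Res.*, 3:463–482, 2002.

C. Bayer and J. Kellermann. Statistical guarantees for signature kernel ridge regression. arXiv:2611.17934, 2026.

K. Beauchard, J. Le Borgne, and F. Marbach. On expansions for nonlinear systems: Error estimates and convergence issues. *C. R. Math.*, 361:97–189, 2023.

Z. Błocki. Suita conjecture and the Ohsawa–Takegoshi extension theorem. *Invent. Math.*, 193:149–158, 2013.

T. Cass, T. Lyons, and X. Xu. General signature kernels. arXiv:2107.00447, 2021.

B. K. Driver, L. Gross, and L. Saloff-Coste. Holomorphic functions and subelliptic heat kernels over Lie groups. *J. Eur. Math. Soc.*, 11:941–978, 2009.

A. Fermanian, P. Marion, J.-P. Vert, and G. Biau. Framing RNN as a kernel method: A neural ODE approach. *NeurIPS*, 2021.

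P. K. Friz and N. B. Victoir. *Multidimensional Stochastic Processes as Rough Paths*. Cambridge University Press, 2010.

J. Hanson and M. Raginsky. Rademacher complexity of neural ODEs via Chen–Fliess series. arXiv:2401.16655, 2024.

C. Lesiak and A. J. Krener. The existence and uniqueness of Volterra series for nonlinear systems. *IEEE Trans. Automat. Control*, 23:1090–1095, 1978.

T. Ohsawa and K. Takegoshi. On the extension of $L^2$ holomorphic functions. *Math. Z.*, 195:197–204, 1987.

H. J. Sussmann. Lie brackets and local controllability: A sufficient condition for scalar-input systems. *SIAM J. Control Optim.*, 21:686–713, 1983.

M. Thitsa and W. S. Gray. On the radius of convergence of interconnected analytic nonlinear input-output systems. *SIAM J. Control Optim.*, 50:2786–2813, 2012.

W. Walter. An elementary proof of the Cauchy–Kowalevsky theorem. *Amer. Math. Monthly*, 92:115–126, 1985.

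---

## A Mathematical details

### A.1 Trajectories of complex controls

We use standard facts on CDE (see Friz and Victoir, 2010, Chapter 3). Regularity, cost, endpoint, and signature are invariant under reparameterization, so a control may be given constant speed. If a control depends affinely on complex parameters, its endpoint is holomorphic in them wherever it is regular. Note also that $c_\iota$ is convex and lower semicontinuous for uniform convergence, and that an initial piece of a control costs no more than the whole.

Given a compact $\mathscr K\subset\Omega$, multiply all rows of $\mathbf F$ except the last by a smooth cutoff. This gives a bounded, globally Lipschitz field $\tilde{\mathbf F}$ that equals $\mathbf F$ on a compact neighborhood $\mathscr K'\subset\Omega$ of $\mathscr K$. Its trajectories $z,y$ under controls $Z,Y$ satisfy
$$z_t-y_t=\int_0^t\big(\tilde{\mathbf F}(z)-\tilde{\mathbf F}(y)\big)\,dZ+\int_0^t\tilde{\mathbf F}(y)\,d(Z-Y).$$
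Integration by parts in the last term and Grönwall's inequality give the following property.

**Stability.** Let $Y,Z$ have length at most $r$, and let the trajectory of $Y$ lie in $\mathscr K$. If $\|Z-Y\|_\infty$ is small enough, depending only on $\mathscr K$ and $r$, then $Z$ is regular and $\|z-y\|_\infty\le C(\mathscr K,r)\|Z-Y\|_\infty$.

Let $\mathscr R_\iota$ be the set of points visited by controls of cost $c_\iota<\rho_\iota$.

**Lemma 1.** *(i) $\rho_\iota>\iota\tau$.*

*(ii) For $r<\rho_\iota$, the trajectories of controls with $c_\iota\le r$ lie in one compact subset of $\Omega$.*

*(iii) If $\rho_\iota<\infty$, then $\mathscr R_\iota$ is not relatively compact in $\Omega$.*

*Proof.* (i) Otherwise, by the Arzelà–Ascoli theorem, a sequence of singular constant-speed controls of bounded length converges uniformly to a control of cost at most $\iota\tau$. This limit is constant or runs monotonically along an initial piece of $[0,\tau]\times\{0\}$. It is regular by $(A)$, which contradicts stability.

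(ii) The $r$-Lipschitz controls of cost at most $r$ form a compact set. They are all regular, and their trajectories depend continuously on them.

(iii) For $s\in(0,1)$, take a singular $Z$ with $c_\iota(Z)<\rho_\iota+s(\rho_\iota-\iota\tau)$. Convexity gives
$$c_\iota((1-s)Z)\le(1-s)c_\iota(Z)+s\iota\tau<\rho_\iota,$$
so the trajectory of $(1-s)Z$ lies in $\mathscr R_\iota$. Both controls have length at most $2\rho_\iota$, and they differ by at most $2s\rho_\iota$. If $\mathscr R_\iota$ were relatively compact, stability would make $Z$ regular for small $s$. ∎

### A.2 A weighted Cauchy inequality

Nagumo's lemma loses a constant factor with each derivative. We remove this loss by multiplying by an exponential before applying Cauchy's estimate.

**Lemma 2.** *Let $\phi$ have a $\Lambda$-Lipschitz gradient, with $\Lambda>0$. Suppose that $\delta=\phi(z)>0$ and $d\phi(z)[\zeta v]=\operatorname{Re}(p\zeta)$. Let $N\ge9$, and let $G(\zeta)$ be a Hilbert-valued holomorphic function on $\{\zeta\in\mathbb C:\phi(z+\zeta v)>0\}$ with $\|G(\zeta)\|\le\phi(z+\zeta v)^{-N}$. Then*
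$$\|G'(0)\|\le\big(N|p|+8q\sqrt N\big)\delta^{-N-1},\qquad q=\big(|p|^2+\Lambda\delta\|v\|^2\big)^{1/2}.$$

*Proof.* If $v=0$, then $G$ is constant by Liouville's theorem. Otherwise, take $|\zeta|\le\delta/(q\sqrt N)$, and set $s=\operatorname{Re}(p\zeta)/\delta$ and $t=s-1/(2N)$. Taylor's formula gives $\phi(z+\zeta v)\ge\delta(1+t)$. Since $|t|\le7/(6\sqrt N)<1/2$,
$$N\log(1+t)\ge Nt-Nt^2\ge Ns-2.$$
Thus $\|\exp(Np\zeta/\delta)G(\zeta)\|\le8\delta^{-N}$ on this disc. Cauchy's estimate yields
$$\|G'(0)+NpG(0)/\delta\|\le8q\sqrt N\,\delta^{-N-1},$$
and we conclude using $\|G(0)\|\le\delta^{-N}$. ∎

Let $\phi$ be a certificate, $\ell\ge0$, and $\mathcal I\subset\{0,\dots,d\}$. Let $z\in D$ satisfy $\phi(z)>\ell$. Suppose that on each line $z+\mathbb CF^i(z)$, $i\in\mathcal I$, a map $G$ is holomorphic with $\|G\|\le(\phi-\ell)^{-N}$ wherever $\phi>\ell$. Lemma 2 and Minkowski's inequality give
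$$\Big(\sum_{i\in\mathcal I}\|F^iG(z)\|^2\Big)^{1/2}\le N\Big(\|(p_i(z))_{i\in\mathcal I}\|+\frac{\gamma}{\sqrt N}\Big)(\phi(z)-\ell)^{-N-1}.\tag{4}$$

### A.3 The weights $\omega_k$

On the cone $\{(u,s)\in\mathbb C\times\mathbb R:|u|<s\}$, let
$$d\mu=\frac2\pi\,\frac{du\,ds}{\sqrt{s^2-|u|^2}}.$$
This is four times the fundamental solution of the planar wave equation. The substitution $s_j=|u_j|\cosh t_j$ shows that $\omega_k(u;\ell)\,du$ is the $u$-marginal of $\mu^{\otimes(k+1)}$ restricted to $\{\sum_js_j<\ell\}$.

**Lemma 3.** *(i) For $\nu\in\mathbb N^{k+1}$ and $m=|\nu|+k$,*
$$\int\Big|\frac{u^\nu}{\nu!}\Big|^2\omega_k(u;r)\,du=\frac{(2r)^{2m+2}}{(2m+2)!}\ge\frac{r^{2m+2}}{((m+1)!)^2}.$$
*(ii) For $\delta>0$, $\lambda>|p|$, and an integer $N\ge1$,*
$$N^2\int\big(\delta+\lambda s+\operatorname{Re}(pu)\big)^{-2N-2}d\mu\le\frac{\delta^{-2N}}{\lambda^2-|p|^2}.$$
*(iii) The function $-\log\omega_k(\cdot;r)$ is plurisubharmonic on $\{\|u\|_1<r\}$.*

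*Proof.* In polar coordinates, the $s$-marginal of $|u|^{2j}d\mu$ is
$$4^{j+1}(j!)^2\frac{s^{2j+1}}{(2j+1)!}\,ds.\tag{5}$$
Dirichlet's integral and $\binom{2m+2}{m+1}\le4^{m+1}$ give (i).

The angular mean of $\exp(-\operatorname{Re}(pu))$ is $\sum_j|pu|^{2j}/(4^jj!^2)$. By (5), for $t>0$,
$$\int\exp\big(-t\lambda s-t\operatorname{Re}(pu)\big)\,d\mu=\frac{4}{t^2(\lambda^2-|p|^2)}.$$
Integrate this against $t^{2N+1}\exp(-t\delta)\,dt/(2N+1)!$. Since $4/(2N(2N+1))\le N^{-2}$, we obtain (ii).

The set $\{(a,t):t\ge0,\ \sum_j\exp(a_j)\cosh t_j<r\}$ is convex. By the Brunn–Minkowski inequality, $-\log\omega_k$ is a convex function of $(\log|u_j|)_j$. It is therefore plurisubharmonic off the coordinate hyperplanes. It tends to $-\infty$ at their points inside the ball, which proves (iii). ∎

### A.4 The Ohsawa–Takegoshi theorem

**Theorem 4** (Ohsawa and Takegoshi, 1987; constant due to Błocki, 2013). *Let $\mathcal O\subset\mathbb C^k\times\{|\zeta|<A\}$ be a bounded pseudoconvex domain, and let $\varphi$ be plurisubharmonic on $\mathcal O$. Every holomorphic function $g$ on $\mathcal O'=\mathcal O\cap\{\zeta=0\}$ has a holomorphic extension $\tilde g$ to $\mathcal O$ with*
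$$\int_{\mathcal O}|\tilde g|^2\exp(-\varphi)\le\pi A^2\int_{\mathcal O'}|g|^2\exp(-\varphi).$$

## B Proofs

### B.1 Proof of Proposition 1

Let $\phi$ be a certificate and let $c_\iota(Z)<\phi(z_0)$. As long as the trajectory remains in $D$,
$$\phi(z_t)-\iota|\theta_t|\ge\phi(z_0)-c_\iota(Z)>0.$$
It thus stays in a compact subset of $D$, and $Z$ is regular. Hence $\rho_\iota\ge\phi(z_0)$.

Conversely, fix $\iota\tau<r<\rho_\iota$. Take $\mathscr K$ from Lemma 1(ii), and $\mathscr K',\tilde{\mathbf F}$ as in Appendix A.1. For $\varepsilon\in(0,1)$, let $\Delta(z)$ be the infimum of $\|Z\|_{TV}+\|Y\|_{TV}/\varepsilon$ over pairs that steer
$$dz=\tilde{\mathbf F}(z)\,dZ+dY$$
from $z_0$ to $z$, where $Y$ takes values in $\mathbb C^{\bar e}$. Put
$$\phi_0=\max\big((1-\varepsilon)r-\Delta,\ \iota|\theta|\big)\ge0.$$
By concatenation and time reversal, $\phi_0$ is $1/\varepsilon$-Lipschitz and varies by at most $\|Z\|_{TV}$ along any trajectory with $Y=0$. So, for almost every $z$, we have $|d\phi_0(z)[\tilde{\mathbf F}(z)v]|\le\|v\|$ for all $v\in\mathbb C^{d+1}$.

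If $\phi_0(z)>\iota|\theta|$, then $z$ is reached by a pair with $\|Y\|_{TV}\le\varepsilon r$ and $\|Z\|_{TV}+\iota|\theta|<(1-\varepsilon)r$. Since $|\tau-Z^0_1|\le|\theta|+\varepsilon r$, we get $c_\iota(Z)<r$. By Grönwall's inequality, $z$ is within $\varepsilon r\exp(r\operatorname{Lip}\tilde{\mathbf F})$ of $\mathscr K$. For small $\varepsilon$, it follows that $\{\phi_0>\iota|\theta|\}\subset\mathscr K'$.

Given $\eta>0$, mollify $\phi_0$ at a sufficiently small scale. As $\phi_0$ and $\tilde{\mathbf F}$ are Lipschitz, the result $\phi_1$ has a Lipschitz gradient and satisfies
$$|\phi_1-\phi_0|\le\eta,\qquad|d\phi_1[\tilde{\mathbf F}v]|\le(1+\eta)\|v\|.$$
Let $\phi=(\phi_1-\eta)/(1+2\eta)$. Then $\phi\le\phi_0$, so $D\subset\mathscr K'$, and $\|p\|\le(1+\eta)/(1+2\eta)$ on $D$. Moreover,
$$\phi(z_0)\ge\frac{(1-\varepsilon)r-2\eta}{1+2\eta}.$$
Thus $\phi$ is a certificate for small $\varepsilon,\eta$. Letting $\varepsilon,\eta\to0$ and then $r\to\rho_\iota$ concludes the proof. ∎

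### B.2 Proof of Proposition 2

Let $G_k=(F^{w_1}\cdots F^{w_k}G)_{|w|=k}$, so that $\|G_{k+1}\|^2=\sum_i\|F^iG_k\|^2$. On $D$ we have $\|G_0\|\le Mr^9\phi^{-9}$. Apply (4) successively with $\ell=0$ and $N=9,\dots,k+8$. This gives, on $D$,
$$\|G_k\|\le Mr^9\phi^{-9-k}\prod_{N=9}^{k+8}N\Big(1+\frac\gamma{\sqrt N}\Big)\le Mr^9\phi^{-9-k}\,\frac{(k+8)!}{8!}\exp(2\gamma\sqrt k).$$
Evaluate at $z_0$ and divide by $k!$. ∎

### B.3 Proof of Theorem 1

The upper bound follows from Propositions 1 and 2.

If $\|Z\|_{TV}<\rho_0$, the map $\lambda\mapsto G(z_1(\lambda Z))$ is holomorphic near the closed unit disc. Iterating $G(z_t)=G(z_0)+\lambda\sum_i\int_0^tF^iG(z_s)\,dZ^i_s$ identifies its Taylor coefficients, and gives
$$G(z_1(Z))=\sum_{k\ge0}\sum_{|w|=k}\alpha^w(G)S^w(Z).\tag{6}$$
Since $\|\bar X\|_{TV}\le L+\tau<1$, identity (3) holds with $\beta=\alpha\in\mathscr T$ when $\rho_0>1$.

**Equality.** Consider a feedforward RNN. We may assume $\rho_0<\infty$. The readouts whose growth rate is strictly below $1/\rho_0$ form a linear subspace. Suppose that it contains all readouts, so that $G=h$ has rate below $1/\rho_0$. Then so does $F^0h=f/\tau$, because
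$$\|\alpha_k(F^0h)\|\le(k+1)\|\alpha_{k+1}(h)\|.$$
By (6), both $h$ and $\sigma(Uh+Vx+b)$ are bounded on $\mathscr R_0$. The coordinates $x$ and $\theta$ are bounded as well. The closure of $\mathscr R_0$ is therefore compact and meets no pole, contradicting Lemma 1(iii).

**Uniqueness.** Let $\beta\in\mathscr T$ satisfy (3), and let $Z$ be piecewise linear with increments $\zeta_1,\dots,\zeta_k\in\mathbb R^{d+1}$. The function $\langle\beta-\alpha,S(Z)\rangle$ is analytic near $\zeta=0$. When the increments are small and have positive clock components, $Z$ is a reparameterization of some $\bar X|_{[0,t]}$, so this function vanishes by (3) and (6). It therefore vanishes identically near $0$. Its coefficient of the multilinear monomial $\zeta_1^{w_1}\cdots\zeta_k^{w_k}$ is $k!(\beta^w-\alpha^w)$. Hence $\beta=\alpha$, which is impossible when $\alpha$ has growth rate greater than $1$. ∎

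### B.4 Proof of Proposition 3

Take a certificate of type $1$ with $\phi(z_0)>r$. Write $\kappa=\sup_D\|p\|<1$, $\bar\phi=\sup_D\phi$, and $p'=(p_1,\dots,p_d)$. Call $(z,\ell)$ *admissible* if $|\theta|<\ell<\phi(z)$. We will find $N$, $C$, and $\vartheta<1$ such that
$$I_k(z,\ell)\le C\vartheta^k(\phi(z)-\ell)^{-2N}\tag{7}$$
for all $k\ge1$ and all admissible pairs. The proposition follows by taking $(z,\ell)=(z_0,r)$.

**The integrals are well defined.** Let $(z,\ell)$ be admissible. Run from $z$ a control with clock increment $\theta$ and length at most $\ell$. The decrease of $\phi$ is at most the length already traveled, and $|\theta_t|$ is at most the length remaining. Thus $\phi(z_t)-|\theta_t|\ge\phi(z)-\ell$, and the trajectory stays in $D$. Consequently, $g_k$ is jointly holomorphic near the compact set
$$\{z\}\times\Big\{\sum_ju_j=\theta,\ \|u\|_1\le\ell\Big\}.$$

Next, $\omega_k(u;\ell)\le\prod_j\omega_0(u_j;\bar\phi)$. The function $\omega_0(\cdot;\bar\phi)$ has compact support and a logarithmic singularity, so it belongs to $L^1\cap L^2$. For $k\ge1$, the mass of $\omega_k$ on the hyperplane is therefore at most $\|\omega_0\|_{L^1}^{k-1}\|\omega_0\|_{L^2}^2$.

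Finally, $g_1$ is uniformly bounded, by Grönwall's inequality for the Jacobian of the flow in $\bar D$. Since $\phi-\ell\le\bar\phi$, (7) holds at $k=1$ for any $N$ and $\vartheta>0$, with a suitable $C$.

**Choice of constants.** Fix $\vartheta\in(\kappa^2,1)$. If $\|p\|\le\kappa$, then $\|p'\|^2/(1-|p_0|^2)\le\kappa^2$. We can thus choose $0<\eta<1-\kappa$ such that
$$\frac{(\|p'\|+2\eta)^2}{(1-\eta)^2-|p_0|^2}\le\vartheta-\eta\qquad\text{whenever }\|p\|\le\kappa.\tag{8}$$
By uniform continuity, choose $s_0>0$ such that $\|p(\Phi_uz)-p(z)\|\le\eta$ whenever $|u|\le s_0$ and the flow stays in $D$. Then choose an integer $N\ge9$ with $\gamma/\sqrt N\le\eta$ and
$$\frac{2N^2\bar\phi^2}{(1-\kappa)^2s_0^2}\Big(1+\frac{(1-\kappa)s_0}{\bar\phi}\Big)^{-2N}\le\eta.\tag{9}$$

**Differentiation.** Assume (7) at order $k$. For admissible $(y,\ell')$, define $J_k(y,\ell')$ like $I_k(y,\ell')$, with $\|g_k\|^2$ replaced by $\sum_{i\ge1}\|F^ig_k\|^2$.

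Moving $y$ in a direction $F^i$, $i\ge1$, does not change $\theta$, so it changes neither the hyperplane nor the weight. Along such a line, $y\mapsto g_k(y;\cdot)$ is therefore a holomorphic map into a fixed weighted $L^2$ space wherever $\phi(y)>\ell'$. Its squared norm is $I_k(y,\ell')$. By (4),
$$J_k(y,\ell')\le C\vartheta^kN^2(\|p'(y)\|+\eta)^2(\phi(y)-\ell')^{-2N-2}.\tag{10}$$

**Integration.** We have $g_{iw}(z;u,u')=[F^ig_w(\cdot;u')](\Phi_uz)$. The product description of $\omega_{k+1}$ in Appendix A.3 then gives
$$I_{k+1}(z,\ell)=\int_{\{|\theta-u|<\ell-s\}}J_k(\Phi_uz,\ell-s)\,d\mu(u,s).$$
Put $\delta=\phi(z)-\ell$. On the domain of integration, $|u|+|\theta-u|<\ell$, so the flow stays in $D$ and
$$\phi(\Phi_uz)-(\ell-s)\ge\delta+(1-\kappa)s.\tag{11}$$
In particular, $(\Phi_uz,\ell-s)$ is admissible and (10) applies.

For $s\le s_0$, we have $\|p'(\Phi_uz)\|\le\|p'(z)\|+\eta$ and
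$$\phi(\Phi_uz)-(\ell-s)\ge\delta+(1-\eta)s+\operatorname{Re}(p_0(z)u).$$
By Lemma 3(ii) and (8), this region contributes at most $C\vartheta^k(\vartheta-\eta)\delta^{-2N}$.

The remaining region lies in $\{s_0<s<\bar\phi\}$, which has $\mu$-mass at most $2\bar\phi^2$ by (5). There we use $\|p'\|+\eta\le1$, (11), and $\delta\le\bar\phi$. By (9), it contributes at most $C\vartheta^k\eta\,\delta^{-2N}$. Adding the two contributions gives (7) at order $k+1$. ∎

### B.5 Proof of Theorem 2

**Part (i).** Fix $1<r<\rho_1$ and $X\in\mathscr X$. For $|\lambda|\le1$, the control $(\tau t,\lambda X_t)$ has clock increment $\tau$ and length less than $1$. Its output is therefore holomorphic in $\lambda$ near the closed unit disc. For small $\lambda$, differentiating $s\mapsto Q_{\tau(t-s)}G(z_s)$ gives
$$G(z_t)=Q_{\tau t}G(z_0)+\lambda\sum_{i\ge1}\int_0^tF^iQ_{\tau(t-s)}G(z_s)\,dX^i_s.$$
Iterating this identity gives the Taylor coefficients at $\lambda=0$. Evaluating the series at $\lambda=1$, we obtain the Volterra expansion
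$$\Psi(X)=\sum_{k\ge0}\ \sum_{w\in\{1,\dots,d\}^k}\int_{0<t_1<\dots<t_k<1}g_w(z_0;u(t))\,dX^{w_1}_{t_1}\cdots dX^{w_k}_{t_k},\tag{12}$$
where $u(t)=\tau(t_1,t_2-t_1,\dots,1-t_k)$.

For $k\ge1$, apply Theorem 4 to $g_w(z_0;\cdot)$ on the convex domain $\{\|u\|_1<r\}$, with $\varphi=-\log\omega_k(\cdot;r)$. This is allowed by Lemma 3(iii). Use the coordinates $u_0,\dots,u_{k-1}$ and $\zeta=\sum_ju_j-\tau$, which have Jacobian $1$, and take $A=r+\tau$. By Proposition 3, we obtain extensions $\tilde g_w$ with
$$\sum_{k\ge1}\sum_{|w|=k}\int|\tilde g_w(u)|^2\omega_k(u;r)\,du\le\pi(r+\tau)^2\sum_{k\ge1}I_k(z_0,r)<\infty.\tag{13}$$
For $k=0$, take the constant extension $\tilde g_\emptyset=\Psi(0)$.

Every word on $\{0,\dots,d\}$ can be written uniquely as $[w,\nu]=0^{\nu_0}w_10^{\nu_1}\cdots w_k0^{\nu_k}$, with all $w_j\ge1$. Its length is $m=|\nu|+k$. Define $\beta$ by the Taylor expansions
$$\tilde g_w(u)=\sum_\nu m!\,\beta^{[w,\nu]}\,\frac{u^\nu}{\nu!},$$
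which converge locally uniformly on the ball. The weight depends only on the moduli $|u_j|$, so the monomials are orthogonal. Lemma 3(i) gives
$$\int|\tilde g_w|^2\omega_k\,du\ge\sum_\nu\frac{r^{2m+2}}{(m+1)^2}\,|\beta^{[w,\nu]}|^2\ge(\log r)^2\sum_\nu|\beta^{[w,\nu]}|^2.$$
By (13), $\beta$ is square summable.

Integrating out the clock letters in the signature gives
$$S^{[w,\nu]}(\bar X)=m!\int_{0<t_1<\dots<t_k<1}\frac{u(t)^\nu}{\nu!}\,dX^{w_1}_{t_1}\cdots dX^{w_k}_{t_k}.$$
The series $\langle\beta,S(\bar X)\rangle$ converges absolutely, so we may sum over $\nu$ first. The points $u(t)$ lie in a compact subset of the ball and on the hyperplane, where $\tilde g_w=g_w(z_0;\cdot)$. The sum is therefore (12). Since $\Psi$ is real, $\Psi=\xi_{\operatorname{Re}\beta}\in\mathscr H$.

**Part (ii).** The readouts with $\Psi\in\mathscr H$ form a linear subspace. Suppose that it contains all readouts. Then $H_1=\Xi(\bar X)$, where $\Xi(Z)=\sum_w\beta^wS^w(Z)$ for some $\beta\in\mathscr T^e$. This series converges for all complex controls of length less than $1$, and is holomorphic on affine families of such controls.

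We first show that
$$\Xi(Z)=h_1(Z)\qquad\text{if }Z^0_1=\tau\text{ and }\|Z\|_{TV}<\rho_1.\tag{14}$$
We may take $Z$ Lipschitz. Write $Z=E+Y+iY'$, where $E_t=(\tau t,0)$ and $Y,Y'$ are real Lipschitz paths with zero total clock increment. The set of $(\lambda,\lambda')\in\mathbb C^2$ such that $\|E+\lambda Y+\lambda'Y'\|_{TV}<\rho_1$ is open and convex. It contains $(1,i)$, and it contains $0$ by Lemma 1(i). Both sides of (14) are holomorphic on it. For small real $\lambda,\lambda'$, the clock is strictly increasing and the control is a reparameterization of some $\bar X$ with $X\in\mathscr X$. The two sides agree there, which proves (14).

Now let $z=(h,x,\theta)\in\mathscr R_1$ be the endpoint of a control $Z$ with $\|Z\|_{TV}+|\theta|<\rho_1$. Put $\delta=(1-\rho_1)/4$. For $\zeta\in\mathbb C^d$ and $u\in\mathbb C$ with $\|\zeta\|,|u|<\delta$, append to $Z$ five segments with increments
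$$(0,\zeta),\quad(u,0),\quad(0,-\zeta),\quad(-u,0),\quad(\theta,0).$$
The resulting control $Z^{\zeta,u}$ has length less than $1$, so $\Xi(Z^{\zeta,u})$ is holomorphic on this whole parameter set.

For small $\zeta,u$, identity (14) applies. The first four segments restore $x$ and $\theta$, and change $h$ by $u\,(f(h,x+\zeta)-f(h,x))/\tau+\mathscr O(u^2)$. Hence, for small $\zeta$,
$$\partial_u\Xi(Z^{\zeta,u})\big|_{u=0}=\tau^{-1}J\big(f(h,x+\zeta)-f(h,x)\big),$$
where $J$ is the Jacobian in $h$ of the flow along the last segment. This matrix is invertible and does not depend on $\zeta$. Therefore $\zeta\mapsto\sigma(Uh+Vx+b+V\zeta)$ extends holomorphically to $\{\|\zeta\|<\delta\}$.

It follows that, throughout $\mathscr R_1$, the $j$th preactivation is at distance at least $\delta\|V_j\|>0$ from the poles of $\sigma$, where $V_j$ is the $j$th row of $V$. Both activations are bounded outside any uniform neighborhood of their poles. So $f$ is bounded on $\mathscr R_1$, and then so is the state, since the controls have length less than $1$. Thus $\mathscr R_1$ is relatively compact in $\Omega$, contradicting Lemma 1(iii). ∎

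### B.6 Proof of Theorem 3

The vector $y=Uh+Vx$ solves the closed CDE
$$dy=\tau^{-1}U\tanh(b+y)\,dZ^0+V\,dZ',\qquad y_0=0,\tag{15}$$
where $Z'=(Z^1,\dots,Z^d)$. Since $|\cosh\zeta|\ge|\cos\operatorname{Im}\zeta|$, integration along a segment gives $|\tanh(b_j+y_j)-\tanh b_j|\le\tan|y_j|$ for $|y_j|<\pi/2$. As $\tan(s)/s$ is increasing,
$$\|\tanh(b+y)-\tanh b\|\le\tan\|y\|\qquad\text{for }\|y\|<\pi/2.\tag{16}$$
The field of (15) therefore has operator norm at most $m(\|y\|)$, where $m(s)=\sqrt{v^2+(c+a\tan s)^2}$.

**Part (i).** The norm $\|y\|$ grows by at most $m(\|y\|)$ per unit length of the control. A control shorter than $R(a,v,c)$ thus keeps $\|y\|$ below some number less than $\pi/2$. By (16), $f$ stays bounded, and the control is regular.

For the single neuron, use the unit-speed control
$$\dot Z^0=\frac{U\tan s}{\tau\,m(s)},\qquad\dot Z'=\frac{iV^\top}{m(s)},\qquad\text{where }\dot s=m(s),\quad s(0)=0.$$
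Then $y=is$, which reaches the pole $i\pi/2$ after length $R(a,v,0)$.

**Part (ii).** Choose $0<\varepsilon<s_1<\pi/2$, depending only on $a,v,c$, such that $r=\int_\varepsilon^{s_1}ds/m(s)>1$. Put
$$\phi(y)=\int_{\sqrt{\varepsilon^2+\|y\|^2}}^{s_1}\frac{ds}{m(\min(s,s_1))}.$$
Then $\phi\le\phi(0)=r$ and $D=\{\phi>0\}\subset\{\|y\|<s_1\}$. On $D$,
$$\|p\|\le m(\|y\|)\,\|\nabla\phi\|\le\sqrt{1-\varepsilon^2/s_1^2}<1.$$
So $\phi$ is a certificate of type $0$ for (15). Its gradient has Lipschitz constant at most $1/(v\varepsilon)+\operatorname{Lip}\big((1/m)|_{[0,s_1]}\big)$. The field has squared Frobenius norm at most $K^2+m(s_1)^2$ on $D$. Hence $\gamma$ is bounded in terms of $a,v,c,K$ alone.

The coefficient $\alpha$ vanishes on words that do not end in $0$. For $|w|=k$, we have $\alpha^{w0}=\alpha^w(G)/(k+1)$ with $G=\tau^{-1}\psi(\tanh(b+y))$. This function depends only on $y$, so its coefficients can be computed from (15). By (16), $|G|\le K(1+\tan s_1)/\tau$ on $D$. Proposition 2, whose proof applies to any holomorphic fields, now gives
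$$\|\alpha\|\le\frac{K(1+\tan s_1)}{\tau}\sum_{k\ge0}\binom{k+8}{8}\exp(2\gamma\sqrt k)\,r^{-k}.$$
The series converges because $r>1$, and it is bounded independently of $d$ and $e$. ∎
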